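# Key Lifetime of Dynamic-Key LWE-Based Encrypted Control Systems with Inexact Decryption under Noisy Plant Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study analyzes how long the private key of a dynamic-key Learning-with-Errors (LWE)-based state-feedback system survives when the server observes one noisy output of a linear plant. The plaintext and ciphertext moduli both equal $q$, so the encryption error drives the plant. Suppose that the encoder avoids overflow, keeps the output bounded, and uses gains known to the server. Then all keys can be recovered once the input energy reaches order $q^2\ln n$, where $n$ is the LWE dimension. Conversely, we give a dithered encoder, based on an exact plant model, that achieves exponential stability without overflow. Under the LWE assumption with polynomial modulus and polylogarithmic noise, and for bounded disturbances, it remains secure until the disturbance energy reaches $q^2/\mathrm{polylog}(n)$.

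## 1. Introduction

Encrypted control lets a remote server evaluate a feedback law without reading the signals [3]. Schemes based on the LWE problem [4, 5] are attractive because they are believed to resist quantum attacks. In [2], such a scheme was equipped with a private key that changes at every step, and its parameters were chosen to make decryption exact. In [1], Park and Kogiso allowed the encryption error to reach the plant. They gave conditions on a time-varying quantization gain for asymptotic stability without overflow.

That error depends on a secret vector which the key updates never change. It moves the plant, which can be watched, and it returns to the server inside later plaintexts. This raises a question: how does the quantization gain affect the secrecy of the key?

Existing analyses leave this question open. In [6], security of encrypted control was derived from standard encryption security, assuming exact decryption. In [7], approximate decryptions were shown to reveal the key, and in [8] they were protected by adding flooding noise. Statistical attacks on noisy leakage appear in [9–11]. Reductions for Gaussian hints appear in [12, 13], where the hints do not pass through a plant and return as plaintexts. Security for messages that are affine in the key modulo $q$ [15] does not cover rounded real-valued dynamics.

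The closest result is that of Damera and Baras [14], who applied [8] to a control loop encrypted with the CKKS scheme. For flooding variance $\sigma_f^2$, error bound $B$, and $b$ bits of statistical security, they certify a lifetime proportional to $\sigma_f^2/(2^bB^2)$. This condition is only sufficient, and it requires flooding the actuator.

The objective of this study is to bound the key lifetime from both sides when the two moduli coincide, as in the example of [1]. The key idea is that one quantity governs both bounds: the sum of the inverse squared quantization gains. Our security condition has a polylogarithmic factor where the flooding argument has $2^b$ times the squared error bound. It therefore gives negligible advantage with a polynomial modulus.

The contributions are as follows.

(i) We give a key-recovery attack on every numerically safe encoder with bounded output. It depends only logarithmically on $n$, and a slower version works when the gains are hidden.

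(ii) We reduce the security of the whole closed loop to LWE, for a Gaussian-dithered encoder whose gains do not depend on the encryption randomness. The open-loop plant may be unstable.

(iii) We design such gains, obtaining exponential stability and numerical safety. For known gains, persistent disturbances, and the parameters of Corollary 1, their lifetime is optimal up to a polylogarithmic factor.

## 2. Preliminaries

### 2.1 Notations

We use $\mathbb Z_q=\mathbb Z\cap(-q/2,q/2]$ and $\lceil x\rfloor=\lfloor x+1/2\rfloor$. The Euclidean and spectral norms are written $\|\cdot\|$. The density of $\mathcal N(0,\Sigma)$ is $p_\Sigma$. The discrete Gaussian $\mathcal D(\mu,\sigma)$ gives an integer vector $z$ probability proportional to $\exp(-\|z-\mu\|^2/2\sigma^2)$. A quantity is *negligible* if it decays faster than every inverse power of $n$. As usual in lattice reductions, real numbers are processed with polynomially many bits.

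Let $q$ and $\nu$ be powers of two with $\nu^{d-1}<q\le\nu^d$ and $d\ge4$. For $a\in\mathbb Z_q$, let $[a]_l$ be the $l$th base-$\nu$ digit of $|a|$, multiplied by the sign of $a$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb Z^{n+1}$. The gadget matrix $G$ has columns $\nu^le_i$, indexed by $0\le i\le n$ and $0\le l<d$. The vector $G^{-1}(c)$ has entries $[c_i]_l$, so $GG^{-1}(c)=c$.

### 2.2 Dynamic-Key LWE Encryption Scheme

We use the scheme of [1, 2] with plaintext modulus $t=q$. For a plant of order $n_p$, put $N=n_pd(n+1)$, and assume $q\ge N$ and $n\ge4$.

The key $\mathsf{sk}(0)$ and the updates $s(k)$ are independent and uniform in $\mathbb Z_q^n$, and $\mathsf{sk}(k+1)=\mathsf{sk}(k)+s(k)$. An integer gain $\check F$ and an integer state $\check x(k)$ are encrypted, modulo $q$, as

$$
C_F(k)=[\check F_1G\ \cdots\ \check F_{n_p}G]+Z(k),\qquad
Z(k)=\begin{bmatrix}E^\top-\mathsf{sk}(k)^\top A\\ A\end{bmatrix},\tag{1}
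$$

$$
c_{x_j}(k)=\begin{bmatrix}\check x_j(k)+\omega_j(k)-\mathsf{sk}(k)^\top a_j(k)\\ a_j(k)\end{bmatrix}.\tag{2}
$$

The matrix $A\in\mathbb Z_q^{n\times N}$ and the masks $a_j(k)$ are uniform. The entries of $E\in\mathbb Z^N$ and the errors $\omega_j(k)$ follow $\mathcal D(0,\sigma)$, conditioned to have absolute value at most $\kappa\sigma$. All are independent. A ciphertext update subtracts $s(k)^\top A$ from the first row of $Z(k)$, so $E$ never changes.

Let $g(k)\in\mathbb Z^N$ stack the vectors $G^{-1}(c_{x_j}(k))$. The server returns $c_u(k)=C_F(k)g(k)$. Decryption multiplies this by $[1\ \ \mathsf{sk}(k)^\top]$ and gives, modulo $q$,

$$
\check u(k):=\check F(\check x(k)+\omega(k))+E^\top g(k).\tag{3}
$$

The assumption $\mathrm{LWE}(\sigma_0)$ is the standard decisional one. It states that polynomial-size circuits have negligible advantage in distinguishing $Z(0)$ with $E\sim\mathcal D(0,\sigma_0)$ from a uniform matrix.

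## 3. Problem Description

### 3.1 Plant and Observation

Consider

$$
x(k+1)=A_px(k)+B_pu(k)+w(k),\qquad y(k)=C_px(k)+v(k),\tag{4}
$$

with scalar $u$ and $y$. The initial state $x(0)\ne0$ and the disturbance $w$ are deterministic. The noises $v(k)\sim\mathcal N(0,\sigma_v^2)$ are independent of each other and of all encryption randomness. The signal $y$ is a side measurement available to the server.

We assume that $u$ affects $y$. Let $\ell\ge1$ be the least integer with $\beta:=C_pA_p^{\ell-1}B_p\ne0$.

For a gain $\gamma_0>0$, put $\check F=\lceil\gamma_0F\rfloor\neq0$ and $\bar F=\check F/\gamma_0$. We assume that $\bar A_c=A_p+B_p\bar F$ is Schur stable. Fix $M\ge1$ and $\lambda\in(0,1)$ with $\|\bar A_c^k\|\le M\lambda^k$. Let $H$ be the $H_\infty$ norm of $C_p(zI-\bar A_c)^{-1}B_p$.

### 3.2 Encoder and Decoder

The signals are encoded and decoded by

$$
\check x(k)=\lceil\gamma_1(k)x(k)+\xi(k)\rfloor,\qquad
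u(k)=\frac{\check u(k)\bmod q}{\gamma_2(k)},\qquad \gamma_2=\gamma_0\gamma_1.\tag{5}
$$

Put $r=\max\{2\nu,\kappa\}$ and $\rho_0=2r\sigma\sqrt N$. An *encoder* is any causal, possibly randomized rule that selects $\gamma_1(k)\ne0$ and $\xi(k)$ before the masks of step $k$ are drawn, subject to $|\xi_j(k)|\le\sqrt2\kappa\rho_0$. The encoders of [1] have $\xi=0$. Every encoder satisfies

$$
|\check u-\gamma_1\check Fx|\le\bar e:=\|\check F\|_1\left(\tfrac12+\kappa\sigma+\sqrt2\kappa\rho_0\right)+N\nu\kappa\sigma.\tag{6}
$$

The *Gaussian dither* draws the $\xi_j(k)$ independently from $\mathcal N(0,\rho^2)$, conditioned on $|\xi_j(k)|\le\kappa\rho$, where

$$
\rho^2=\rho_0^2+\min\{r^2\|E\|^2,\rho_0^2\}.\tag{7}
$$

The number $\rho$ is computed when $\check F$ is encrypted and stays at the plant.

Gains are *exogenous* if they are determined by $x(0)$ and $w$, independently of all random variables.

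### 3.3 Problem Statement

**Definition 1.** The system is *numerically safe* if $|\check x_j(k)|<q/2$ and $|\check u(k)|<q/2$ for all $j,k$, almost surely.

The server follows the protocol. Its *view of length $T$* consists of $A$ and of $s(k)$, $C_F(k)$, $c_x(k)$, and $y(k)$ for $k<T$. It also contains the gains, unless they are said to be hidden.

**Definition 2.** In the *dummy system*, $Z(0)$ and all $c_{x_j}(k)$ are independent and uniform. The matrix $Z(k)$ is updated as before, and the plant receives $\check u(k)/\gamma_2(k)$, with $\check u$ given by (3). The encrypted system is *secure for $T$ steps* if polynomial-size circuits have negligible advantage in distinguishing its view from the dummy view.

The dummy system has no key. Its ciphertexts are random numbers that only excite the plant. In particular, security excludes key recovery, since a candidate key can be tested against (1). No secrecy is claimed for $\check F$, which a server holding $A$ can read from (1).

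**Problem 1.** Determine, in terms of the quantization gains, how long a numerically safe system remains secure, and find an encoder that makes this time as long as possible.

We answer it in terms of the *exposure* and its largest increment,

$$
\mathcal I_T=\sum_{k<T}\gamma_2(k)^{-2},\qquad \bar\alpha=\max_{k<T}\gamma_2(k)^{-2}.
$$

## 4. Error Leakage Analysis

This section shows how $E$ appears in the output, how it determines the key, and how the dither masks it.

For $l\in\{0,1,2\}$ and $a\in\mathbb Z_q\setminus\{0,q/2\}$, define

$$
\phi_l(a)=\operatorname{sign}(a)\,\frac{12}{\nu^2-1}\left(|[a]_l|-\frac{\nu-1}2\right),
$$

and put $\phi_l(0)=\phi_l(q/2)=0$. Then $|\phi_l|\le2$. Let $\phi_{il}(k)$ be $\phi_l$ evaluated at the $i$th entry of $a_1(k)$. Let $E_{il}$ be the entry $(i,l)$ in the first block of $E$.

Let $\mathcal F_k$ be generated by the setup, all steps before $k$, the values $\mathsf{sk}(k),\gamma_1(k),\xi(k)$, and the noises $v(i)$ with $i<k+\ell$. By the definition of $\ell$, the output $y(k+\ell)$ is $\mathcal F_{k+1}$-measurable.

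**Lemma 1.** Suppose that the system is numerically safe and $\mathsf{sk}(k)$ has at least four odd entries. For distinct $i,i'\in\{1,\dots,n\}$ and $l,l'\le2$,

$$
\mathbb E[\phi_{il}(k)y(k+\ell)\mid\mathcal F_k]=\frac{\beta E_{il}}{\gamma_2(k)},\tag{8}
$$

$$
\mathbb E[\phi_{il}(k)\phi_{i'l'}(k)y(k+\ell)^2\mid\mathcal F_k]=\frac{2\beta^2E_{il}E_{i'l'}}{\gamma_2(k)^2}.\tag{9}
$$

*Proof.* Let $a$ be uniform in $\mathbb Z_q$. Pairing $a$ with $-a$ gives $\mathbb E\phi_l(a)=0$. It also turns $\mathbb E(\phi_l(a)[a]_m)$ into an average over $\{0,\dots,q/2-1\}$. On that set the digits are independent. Digit $l\le d-2$ is uniform, with variance $(\nu^2-1)/12$. Hence this expectation is one for $m=l$ and zero otherwise.

Condition on $\mathcal F_k$, $\omega(k)$, $v(k+\ell)$, and the masks $a_j(k)$ with $j\ge2$. Write $c=c_{x_1}(k)$. By (3)–(5) and numerical safety,

$$
y(k+\ell)=\text{constant}+\frac{\beta}{\gamma_2(k)}\sum_{i=0}^n\sum_{m<d}E_{im}[c_i]_m.
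$$

Any four entries of $c$ are independent and uniform. Indeed, after three mask entries are fixed, $c_0$ still contains another one with an odd coefficient.

Now expand the left-hand sides of (8) and (9). Each term involves at most four entries of $c$. It vanishes unless the argument of each $\phi$ also occurs in a digit factor. The remaining terms give the stated values. ∎

**Lemma 2.** Except with probability $4n2^{-n}$ over $A$, the following holds for every $i'$ and $k$. The entries $E_{il}$ with $i\in\{1,\dots,n\}\setminus\{i'\}$ and $l\le2$, together with $C_F(k)$, determine $\mathsf{sk}(k)$ in polynomial time.

*Proof.* In the first block of $C_F(k)$, subtract $\nu$ times column $(i,l)$ from column $(i,l+1)$, for $l=0,1$. The gadget terms cancel. The result has a lower part $a'$ and first entry

$$
E_{i,l+1}-\nu E_{il}-\mathsf{sk}(k)^\top a'.
$$

These $2(n-1)$ vectors $a'$ are independent, uniform, and the same for all $k$. They fail to span modulo two with probability at most $2^n2^{-2(n-1)}$. Otherwise $n$ of them form a matrix invertible modulo $q$. Take a union bound over $i'$. ∎

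The next lemma adapts standard smoothing arguments [4, 16, 17]. For $S\in\mathbb Z_q^{m\times N}$, define

$$
\varepsilon(S)=\sum_{(s,z)\in(\mathbb Z_q^m\times\mathbb Z^N)\setminus\{(0,0)\}}\exp\left(-\pi^2r^2\|z+S^\top s/q\|^2\right).
$$

**Lemma 3.** (a) If $S$ is uniform and $m\le n+1$, then

$$
\mathbb E\,\varepsilon(S)\le0.9^N\log_2q+(1+3e^{-\pi^2r^2})^N-1.
$$

(b) Suppose that $\varepsilon=\varepsilon(S)<1$ and $r\|E\|\le\rho_0$, and put $\tau=(1+\varepsilon)/(1-\varepsilon)$. For any $\mu\in\mathbb R^N$, draw $X\sim\mathcal D(\mu,r)$ and $\zeta\sim\mathcal N(0,\rho_0^2)$ independently. The density of

$$
(SX\bmod q,\ E^\top(X-\mu)+\zeta)
$$

is within a factor $\tau$ of that of a uniform vector and an independent $\mathcal N(0,\rho^2)$ variable. Moreover, $\mathbb E e^{\theta^\top(X-\mu)}\le\tau e^{r^2\|\theta\|^2/2}$ for all $\theta$.

*Proof.* (a) The terms with $s=0$ sum to at most $(1+3e^{-\pi^2r^2})^N-1$. If $s$ has additive order $p\ge2$, then $S^\top s/q$ is uniform in $p^{-1}\mathbb Z^N/\mathbb Z^N$. Its expected contribution is

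$$
\Big(\frac1p\sum_{z\in\mathbb Z}e^{-\pi^2r^2z^2/p^2}\Big)^N\le\Big(\frac1p+\frac1{\sqrt\pi r}\Big)^N.
$$

There are at most $p^m\le p^{N/d}$ such vectors, and $p^{1/d}\le\nu\le r/2$. Together they contribute at most $(2^{-3/4}+1/(2\sqrt\pi))^N\le0.9^N$. There are $\log_2q$ possible orders.

(b) Expand the indicator of $SX=a$ in characters and apply Poisson summation. For every center $\mu'$ and every $\Sigma\succeq r^2I/2$, this gives

$$
\Big|q^m\sum_{X:\,SX=a\bmod q}p_\Sigma(X-\mu')-1\Big|\le\varepsilon.\tag{10}
$$

Summing over $a$ shows that $\Theta(\mu'):=\sum_Xp_{r^2I}(X-\mu')$ lies in $[1-\varepsilon,1+\varepsilon]$. Completing the square gives

$$
p_{r^2I}(X-\mu)\,p_{\rho_0^2}(\xi-E^\top(X-\mu))
=p_{\rho^2}(\xi)\,p_\Sigma(X-\mu-r^2\xi E/\rho^2),
$$

where $\Sigma^{-1}=r^{-2}I+\rho_0^{-2}EE^\top\preceq2r^{-2}I$. Sum over $SX=a$, use (10), and divide by $\Theta(\mu)$. This proves the density claim. The moment generating function equals $e^{r^2\|\theta\|^2/2}\Theta(\mu+r^2\theta)/\Theta(\mu)$, which proves the last claim. ∎

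## 5. Conditions for Key Recovery and Security

### 5.1 Main Results

The first theorem shows that large exposure reveals the key.

**Theorem 1.** Consider any encoder for which the system is numerically safe. Fix $T$, $K>0$, and $\delta\in(0,1)$, and put $\Lambda=\ln(24n^2/\delta)$. There are algorithms, polynomial in $n,T,\log q,\kappa\sigma$, that use $\ell,\beta,K,\delta$ and the view of length $T+\ell$ and have the following property.

Outside an event of probability at most $\delta+(T+4)n^32^{-n}$, whenever

$$
\mathbb E[y(k+\ell)^4\mid\mathcal F_k]\le K^4\quad\text{for all }k<T,\tag{11}
$$

the following statements hold.

(a) If the gains are known and $\mathcal I_T\ge32K^2\Lambda/\beta^2$, the first algorithm outputs $\mathsf{sk}(k)$ for every $k$ for which it is given $C_F(k)$.

(b) If the gains are hidden and $\mathcal I_T\ge12K^2\sqrt{T\Lambda}/\beta^2$, the second algorithm outputs at most $3n(2\kappa\sigma+1)$ candidates for these keys, one of which is correct.

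If $|C_px(k)|\le\bar y$ always, then (11) holds with $K=\bar y+2\sigma_v$.

The second theorem shows that small exposure is safe.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Fix the plant, $\check F$, and $\gamma_0$. Let $T$ and $\log q$ be polynomial in $n$, let $\min\{\kappa,\sigma_0\}^2/\ln n\to\infty$, and let $\sigma\ge2\sigma_0$. Suppose that the encoder uses the Gaussian dither and exogenous gains, and that the system is numerically safe. If $\mathrm{LWE}(\sigma_0)$ holds and

$$
C_0H^2L^2(\mathcal I_T+N\bar\alpha)\le\frac{\sigma_v^2}{\sigma_0^2},\qquad L^2:=n_pd\nu^2+r^2\|\check F\|^2,\tag{12}
$$

then the system is secure for $T$ steps.

The third theorem supplies suitable gains by a variant of the zooming strategy of [21]. Define

$$
R(0)=\|x(0)\|,\quad R(k+1)=\frac{1+\lambda}2R(k)+\|w(k)\|,\quad
\gamma_1(k)=\frac{q}{4M\|\check F\|R(k)}.\tag{13}
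$$

These gains are exogenous. An encoder that knows $A_p$, $B_p$, and the applied input computes them causally from $w(k)=x(k+1)-A_px(k)-B_pu(k)$. Put

$$
W_T=\|x(0)\|^2+\sum_{k<T}\|w(k)\|^2,\qquad \bar w=\max\{\|x(0)\|,\sup_k\|w(k)\|\}.
$$

**Theorem 3.** If

$$
q>4\bar e\max\left\{1,\frac{2M\|B_p\|\|\bar F\|}{1-\lambda}\right\},\tag{14}
$$

then every encoder with gains (13) is numerically safe and satisfies $\|x(k)\|\le MR(k)$ for all $k$. In particular, the system is exponentially stable when $w=0$. Moreover,

$$
\mathcal I_T+N\bar\alpha\le\frac{64M^2\|\bar F\|^2}{(1-\lambda)^2}\cdot\frac{W_T+N\bar w^2}{q^2}.\tag{15}
$$

To compare the bounds, let $U_T=\sum_{k<T}u^*(k)^2$. Here $u^*$ is the input of the unencrypted loop $u=\bar Fx$ with the same $x(0)$ and $w$.

**Corollary 1.** Fix the plant, $\check F,\gamma_0,\nu$, $\sigma_v>0$, and $\bar w<\infty$. Let $\kappa,\sigma_0,\sigma$ be polylogarithmic in $n$ and as in Theorem 2. Let $q$ and $T$ be polynomial in $n$, with (14). For large $n$ and suitable constants $c_1,c_2$:

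(a) Under $\mathrm{LWE}(\sigma_0)$, the encoder with gains (13) and Gaussian dither is secure for $T$ steps whenever $W_T\le q^2/(\ln n)^{c_1}$.

(b) For every numerically safe encoder that keeps $|C_px|$ below a fixed constant, the keys are recovered with probability $1-O(1/n)$ whenever $U_T\ge c_2q^2\ln n$. With hidden gains, the list in Theorem 1(b) contains them with the same probability whenever $U_T\ge c_2q^2\sqrt{T\ln n}$.

Thus an undisturbed loop can be secure for every polynomial horizon. Under a persistent disturbance, meaning that $U_T$ grows linearly in $T$, the best lifetime with known gains is $q^2$ steps up to a polylogarithmic factor. Hiding the gains cannot extend it beyond $O(q^4\ln n)$ steps.

### 5.2 Proof of Theorem 1

We estimate the moments in Lemma 1 and then apply Lemma 2. The estimator uses Catoni's function [19],

$$
f(z)=\operatorname{sign}(z)\ln(1+|z|+z^2/2),
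$$

which satisfies $e^{\pm f(z)}\le1\pm z+z^2/2$.

Let $V_k$ be $\mathcal F_{k+1}$-measurable, with conditional mean $m_k$ and conditional second moment $b_k$ given $\mathcal F_k$. The two processes $\exp\sum_k(\pm(f(V_k)-m_k)-b_k/2)$ are supermartingales. By Markov's inequality, except with probability $2e^{-\Lambda}$,

$$
\Big|\sum_{k<T}(f(V_k)-m_k)\Big|<\Lambda+\frac12\sum_{k<T}b_k.\tag{16}
$$

We apply (16) at most $3n+9n^2$ times, so the total failure probability is at most $\delta$. A uniform key has fewer than four odd entries with probability at most $n^32^{-n}$. Exclude these events for $k<T$, as well as the exception in Lemma 2, and assume (11).

#### 5.2.1 Known gains

Take $V_k=\beta\phi_{il}(k)y(k+\ell)/(8K^2\gamma_2(k))$ and put $D=\beta^2\mathcal I_T/(8K^2)$. By (8) and (11),

$$
\sum_km_k=DE_{il},\qquad \frac12\sum_kb_k\le\frac D4.
$$

The hypothesis of (a) gives $\Lambda\le D/4$. Hence $D^{-1}\sum_kf(V_k)$ differs from the integer $E_{il}$ by less than $1/2$. Rounding recovers all $3n$ entries, and Lemma 2 gives the keys.

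#### 5.2.2 Hidden gains

Fix a reference index $(i',l')$. For $i\ne i'$, take

$$
V_k=\eta\,\phi_{il}(k)\phi_{i'l'}(k)y(k+\ell)^2,\qquad \eta=K^{-2}\sqrt{\Lambda/(8T)},
$$

and compute $Y_{il}=\eta^{-1}\sum_kf(V_k)$. Since $b_k\le16\eta^2K^4$, equations (9) and (16) give

$$
|Y_{il}-2\beta^2\mathcal I_TE_{i'l'}E_{il}|<K^2\sqrt{32T\Lambda}<\beta^2\mathcal I_T/2.
$$

If $E_{i'l'}\ne0$, then $Y_{il}$ is a common nonzero multiple of $E_{il}+\epsilon_{il}$, where $|\epsilon_{il}|<1/4$. Let $*$ be an index maximizing $|Y_{il}|$. Unless all these $E_{il}$ vanish, $Y_*\ne0$ and

$$
\left|E_*\frac{Y_{il}}{Y_*}-E_{il}\right|=\left|\epsilon_{il}-\epsilon_*\frac{Y_{il}}{Y_*}\right|<\frac12.
$$

The algorithm tries each of the $3n$ references and each integer value $|E_*|\le\kappa\sigma$, rounds, and applies Lemma 2. For $E_*=0$ it uses the zero vector. This covers the cases in which all $E_{il}$ with $i\neq i'$ vanish. ∎

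### 5.3 Proof of Theorem 2

The proof has three parts. First, a simulator that knows neither $E$ nor the key runs the closed loop, representing the state as a known affine function of $E$. Second, we bound the dependence of $y$ on $E$. Third, we generate $y$ from a single Gaussian hint on $E$, which an LWE reduction can supply.

By numerical safety, both the real and the dummy system obey $u=\check u/\gamma_2$. We keep this equation and remove the truncations of $E$, $\omega$, and $\xi$. This changes either view by at most $2(N+2n_pT)e^{-\kappa^2/2}$ in total variation, which is negligible.

Consider two experiments with $E\sim\mathcal D(0,\sigma)$:

- In experiment R, $Z(0)$ is given by (1), and we put $S=A$.
- In experiment U, $Z(0)$ is uniform and independent of $E$, and we put $S=Z(0)-e_0E^\top$.

In both, $S$ is uniform. By Lemma 3(a) and Markov's inequality, there is a negligible $\varepsilon_0$ such that $\varepsilon(S)\le\varepsilon_0$ except with negligible probability. The entries of $E$ are subgaussian with parameter $\sigma$, so $\Pr(\|E\|>2\sigma\sqrt N)\le(\sqrt2/e)^N$. Call the setup *good* if $\varepsilon(S)\le\varepsilon_0$ and $\|E\|\le2\sigma\sqrt N$. Lemma 3(b) then applies.

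#### 5.3.1 Simulation of the closed loop

The simulator receives $Z(0)$ and the deterministic data of the system. It draws $s(k)$ and forms $Z(k)$ and $C_F(k)$. It maintains $\Psi(k)\in\mathbb R^{n_p\times N}$ and $\chi(k)\in\mathbb R^{n_p}$, which represent the virtual state

$$
x(k)=\Psi(k)E+\chi(k),\qquad \Psi(0)=0,\quad\chi(0)=x(0).
$$

At step $k$, let $\mu_j^\top$ be row $j$ of $\gamma_1(k)\Psi(k)$. For each $j$, the simulator independently draws $X_j\sim\mathcal D(\mu_j,r)$, $\zeta_j\sim\mathcal N(0,\rho_0^2)$, and $\omega_j\sim\mathcal D(0,\sigma)$. It sets

$$
m_j=\lceil\gamma_1\chi_j+\zeta_j\rfloor,\qquad c_{x_j}=Z(k)X_j+(m_j+\omega_j)e_0\bmod q.\tag{17}
$$

It computes $g(k)$ from these ciphertexts and puts $z(k)=g(k)+\sum_j\check F_j(X_j-\mu_j)$. It then updates

$$
\Psi(k+1)=\bar A_c\Psi(k)+\frac{B_pz(k)^\top}{\gamma_2(k)},\qquad
\chi(k+1)=A_p\chi(k)+\frac{B_p\check F(m+\omega)}{\gamma_2(k)}+w(k).\tag{18}
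$$

**Lemma 4.** For a good setup, the joint law of the ciphertexts, updates, and virtual states is within total variation distance $O(n_pT\varepsilon_0)$ of that of the real system in experiment R. The same holds for the dummy system in experiment U.

*Proof.* Define $\xi_j=E^\top(X_j-\mu_j)+\zeta_j$. Since $E^\top X_j$ is an integer, it passes through the rounding:

$$
\check x_j:=\lceil\gamma_1x_j+\xi_j\rfloor=\lceil E^\top X_j+\gamma_1\chi_j+\zeta_j\rfloor=E^\top X_j+m_j.
$$

Substitute this in (3) and use $\sum_j\check F_j\mu_j^\top=\gamma_2\bar F\Psi$. Equation (18) then says exactly that the virtual state obeys (4) with $u=\check u/\gamma_2$. Furthermore, (17) becomes

$$
c_{x_j}=(Z(k)-e_0E^\top)X_j+(\check x_j+\omega_j)e_0.
$$

In experiment R, this is (2) with $a_j=SX_j$. In experiment U, the matrix $Z(k)-e_0E^\top$ arises from $S$ by invertible row operations.

Given the entire past of the simulation, Lemma 3(b) lets us replace $(SX_j,\xi_j)$ by a uniform vector and an independent $\mathcal N(0,\rho^2)$ variable, at cost $O(\varepsilon_0)$. After this replacement the step is that of the real system in R and that of the dummy system in U. Sum over the $n_pT$ ciphertexts. ∎

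#### 5.3.2 Dependence of the observation on the error

Let $\Gamma\in\mathbb R^{T\times N}$ have rows $C_p\Psi(k)/\sigma_v$. The observation that remains to be simulated is

$$
(y(k))_{k<T}=(C_p\chi(k))_{k<T}+\sigma_v\big(\Gamma E+\mathcal N(0,I)\big).\tag{19}
$$

**Lemma 5.** There is an absolute constant $C$ such that, for a good setup and large $n$,

$$
\|\Gamma\|^2\le CH^2L^2(\mathcal I_T+N\bar\alpha)/\sigma_v^2
$$

except with probability $2^{-N}$.

*Proof.* We use the subgaussian norm $\|V\|_{\psi_2}=\inf\{b>0:\mathbb Ee^{V^2/b^2}\le2\}$ and its standard properties [20, Chapter 2]. Fix a unit vector $\theta$ and condition on the past. Split $\theta^\top z(k)$ into three parts.

- The digits of the first entries of the $n_p$ ciphertexts contribute at most $\nu\sqrt{n_pd}$ in absolute value.
- For uniform masks, the other digits contribute a sum of independent terms. Each is bounded by $\nu\sqrt d$ times the norm of the corresponding block of $\theta$. Only the mask value $q/2$ affects the mean, which is at most $\nu\sqrt N/q\le\nu$ in absolute value. Hoeffding's inequality gives a subgaussian norm $O(\nu\sqrt d)$. By Lemma 3(b), the actual masks have at most twice the uniform density for large $n$, so this bound persists.
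- By the last claim of Lemma 3(b) and independence over $j$, the sum $\sum_j\check F_j\theta^\top(X_j-\mu_j)$ has subgaussian norm $O(r\|\check F\|)$.

The triangle inequality bounds the conditional subgaussian norm of $\theta^\top z(k)$ by some $L'=O(L)$.

Put $Q(\theta)=\sum_{k<T}(\theta^\top z(k))^2/\gamma_2(k)^2$. The weights $\gamma_2(k)^{-2}/\bar\alpha$ are deterministic and at most one. Conditional Jensen inequalities therefore give

$$
\mathbb E\exp\frac{Q(\theta)}{\bar\alpha L'^2}\le2^{\mathcal I_T/\bar\alpha}.
$$

Thus $Q(\theta)\le L'^2(\mathcal I_T+4N\bar\alpha)$ except with probability $e^{-4N}$.

The unit sphere has a $1/4$-net with at most $9^N$ points, and the maximum of $Q$ on the sphere is at most twice its maximum on the net. A union bound costs $(9e^{-4})^N\le2^{-N}$.

Finally, by (18), $\sigma_v\Gamma\theta$ is the zero-state response of $(\bar A_c,B_p,C_p)$ to the input $\theta^\top z(k)/\gamma_2(k)$. Hence $\sigma_v^2\|\Gamma\theta\|^2\le H^2Q(\theta)$. ∎

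#### 5.3.3 Reduction to LWE

This step follows the Gaussian-hint technique of [12] and the convolution argument of [18]. Put

$$
J=\frac1{2\sigma_0^2}-\frac1{\sigma^2}\ge\frac1{4\sigma_0^2}.
$$

With $C_0=4C$, condition (12) and Lemma 5 give $\|\Gamma\|^2\le J$ except with negligible probability.

Given an LWE challenge $Z_0$, the reduction draws

$$
E'\sim\mathcal D(0,\sigma),\qquad Y=E'+\mathcal N(0,I/J),\qquad E_1\sim\mathcal D(2\sigma_0^2JY,\sigma_0).
$$

It runs the simulator on $Z(0)=Z_0+e_0E_1^\top$ and aborts if $\|\Gamma\|^2>J$. Otherwise, it completes the view with

$$
(y(k))_{k<T}=(C_p\chi(k))_{k<T}+\sigma_v\big(\Gamma Y+\mathcal N(0,I-\Gamma\Gamma^\top/J)\big).\tag{20}
$$

If $Z_0$ is uniform, then $Z(0)$ is uniform and independent of $(E',Y)$. This is experiment U with $E=E'$.

If $Z_0$ has LWE error $E_0$, put $E=E_0+E_1$ and $\mu=2\sigma_0^2JY$. Given $Y$, the probability that entry $i$ of $E$ equals $z$ is proportional to

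$$
e^{-(z-\mu_i)^2/(4\sigma_0^2)}\sum_{j\in\mathbb Z}e^{-(j-(z-\mu_i)/2)^2/\sigma_0^2}.
$$

By Poisson summation, the sum is $\sigma_0\sqrt\pi\,(1+O(e^{-\pi^2\sigma_0^2}))$, uniformly in $z$ and $\mu_i$. Thus $E$ given $Y$ is negligibly close to $\mathcal D(\mu,\sqrt2\sigma_0)$. By Bayes' rule, this is exactly the law of $E'$ given $Y$. Up to negligible distance, we are therefore in experiment R.

In both experiments, $Y-E\sim\mathcal N(0,I/J)$ is independent of $E$, $Z(0)$, and the simulator's randomness. Hence (20) has the same conditional law as (19). By Lemma 4, the reduction produces the real view from an LWE challenge and the dummy view from a uniform one, up to negligible distance. A distinguisher for these views would contradict $\mathrm{LWE}(\sigma_0)$. ∎

### 5.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We have $\|x(0)\|\le MR(0)$. Suppose that $\|x(i)\|\le MR(i)$ for all $i<k$. Then $\gamma_1(i)\|\check F\|\|x(i)\|\le q/4$. Since $\|\check F\|\ge1$, both $|\check x_j(i)|$ and $|\check u(i)|$ are at most $q/4+\bar e<q/2$.

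Consequently $u(i)=\bar Fx(i)+\Delta(i)$, where (6) and (14) give

$$
\|B_p\Delta(i)\|\le\frac{4M\|\bar F\|\|B_p\|\bar e}{q}R(i)\le\frac{1-\lambda}2R(i).
$$

It follows that

$$
\|x(k)\|\le M\Big(\lambda^kR(0)+\sum_{i<k}\lambda^{k-1-i}\Big(\frac{1-\lambda}2R(i)+\|w(i)\|\Big)\Big)=MR(k),
$$

where the equality is the recursion (13). This completes the induction.

The sequence $R$ is the convolution of $(\|x(0)\|,\|w(0)\|,\|w(1)\|,\dots)$ with a geometric sequence of sum $2/(1-\lambda)$. Young's inequality gives $\sum_{k<T}R(k)^2\le4W_T/(1-\lambda)^2$ and $R(k)\le2\bar w/(1-\lambda)$. Since $\gamma_2(k)^{-1}=4M\|\bar F\|R(k)/q$, inequality (15) follows. ∎

*Proof of Corollary 1.* (a) The factor $L^2\sigma_0^2$ is polylogarithmic in $n$, and $N\le q$. Hence (15) implies (12) for a suitable $c_1$ and large $n$.

(b) Numerical safety and (6) give $|u|\le q/(2|\gamma_2|)$ and $u=\bar Fx+\Delta$, with $|\Delta|\le q/(4|\gamma_2|)$. The difference $u-u^*$ is the response to $\Delta$ of $1+\bar F(zI-\bar A_c)^{-1}B_p$. Let $H'$ be the $H_\infty$ norm of this system. Then

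$$
\sqrt{U_T}\le(1/2+H'/4)\,q\sqrt{\mathcal I_T}.
$$

Apply Theorem 1 with $\delta=1/n$ and constant $K$. ∎

**Remark 1.** Both key-recovery algorithms use neither $s(k)$ nor a separate copy of $A$. All results also hold for a static key, with the same proofs. Key updates leave these bounds unchanged because the quantity being learned is $E$.

**Remark 2.** The attack relies on the error reaching the plant. It does not apply under the exact-decryption condition of [2].

**Remark 3.** Theorem 1 covers the static and state-dependent encoders of [1] whenever they satisfy Definition 1. Theorem 2 does not cover them, since they have no dither and the state-dependent gain is not exogenous. Their security at small exposure remains open.

**Remark 4.** Corollary 1 assumes LWE with polylogarithmic noise, which is below the range of the worst-case reduction in [4]. Theorem 2 also permits $\sigma_0$ of order $\sqrt n$, at the cost of a factor of order $n$ in the permitted exposure.

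## 6. Numerical Example

We evaluate the formulas for the plant in [1]. No simulation is involved, and no concrete security level is claimed, since Theorem 2 is asymptotic.

We keep $q=2^{40}$, $\sigma=4$, $\nu=2$, $\kappa=6$, $\gamma_0=1.1622$, and $\check F=[-2\ {-1}\ 0]$. We raise the dimension to $n=2048$, so $N=245880$. Then $r=6$ and $\rho_0\approx2.38\times10^4$. The dither raises the worst-case bound (6) from $1.18\times10^7$ to $1.24\times10^7$, or by about 5%.

For $C_p=[1\ 0\ 0]$, we have $\ell=1$ and $\beta=0.01$. With $\delta=0.01$, Theorem 1(a) applies at $\mathcal I_T\approx7.4\times10^6K^2$. The static gain $\gamma_1=2.878\times10^4$ of [1] reaches this value after about $8.2\times10^{15}K^2$ steps.

For the same $K$, multiplying $n$ by 16 raises this bound by only 24%. Multiplying the quantization gain by 16 raises it by a factor of 256.

## 7. Conclusion

This study related the quantization gain of a dynamic-key LWE-based control system with $t=q$ to the lifetime of its key under noisy plant observation. For numerically safe systems with bounded output, large exposure reveals every key. For Gaussian-dithered encoders with exogenous gains, small exposure gives security under LWE, even though the encryption error circulates through the plant. With known gains and the parameters of Corollary 1, the two bounds agree up to a polylogarithmic factor.

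Future work includes a security proof for undithered, state-dependent encoders and closing the gap between $q^2$ and $q^4$ for hidden gains.
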